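\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Proving Universality of Positive Distribution Shift:\\ A Residual Network Learns Circuits of up to Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medvedev et al.\ (2026) asked whether gradient descent, on a network with a standard activation and a random initialization, can learn every circuit when the training distribution is chosen for the target. We prove that it can, using a dense ReLU residual network with zero-mean Gaussian weights. For every circuit on $d$ bits, of any size $s$ up to $2^{\Omega(d)}$, there is a distribution on the Boolean cube such that two steps of mini-batch SGD, on a network of size $\poly(s)$, give a classifier that agrees with the circuit on every input. The distribution does not depend on the initialization, and the learner does not depend on the circuit.
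\end{abstract}

\section{Introduction}

Neural networks can express every small Boolean circuit, but under cryptographic assumptions no efficient algorithm learns all such circuits from uniformly distributed examples \cite{kharitonov}. In practice, however, the training distribution is something that one chooses. Medvedev et al.\ \cite{pds} formalized this freedom as \emph{positive distribution shift}: the labeling rule and the algorithm stay fixed, and the training inputs are drawn from a helpful distribution.

They showed that all circuits become learnable when this distribution may depend on the target. Their network has a special topology or a special initialization, which makes gradient descent simulate a decoding algorithm. They then asked \cite[Open Question 3.3]{pds} whether the same holds, with polynomial time and sample size, for standard gradient descent on a network with a standard activation and initialization. A standard initialization here means a fixed, reasonable distribution, such as a Gaussian, whose parameters do not depend on the target.

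We answer this question affirmatively for residual networks. All weight matrices are dense and Gaussian, all blocks are identically distributed, and all parameters are updated together. The training inputs lie on the Boolean cube and may carry random label noise. The circuit may have any depth, and any size up to $2^{cd}$ for an absolute constant $c>0$. The main difficulty comes from circuits that are much larger than the input dimension. Their description and their working memory far exceed $d$ bits, and the architecture sets aside no place for either.

Our construction shares the idea of selection with the proof of the strong lottery ticket hypothesis by Malach, Yehudai, Shalev-Shwartz and Shamir \cite{myss}. They keep the few neurons of a wide random layer whose weights fall in a prescribed set, discard the others, and average. We show that \emph{a training example can make this selection}, without anyone looking at the weights. Each example selects the rare neurons that are active on it, and a large gradient step makes the other neurons irrelevant. The selected neurons act together as one unit, with a private memory and with a gain that is set by the probability of the example. We then show that such units can evaluate any circuit.

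\subsection{Related Work}

\paragraph{Helpful Training Distributions}
Suitable distributions or curricula let gradient methods learn parities \cite{dm,cm,pds}, juntas \cite{pds}, and tree-structured circuits whose gates are correlated with the label \cite{ms}. These results concern particular classes. The closest work to ours is the general theorem of \cite[Section 3]{pds}, which builds on the simulation technique of \cite{as,akmss}. The idea of writing a circuit into the training distribution comes from that theorem. Our contribution is that an ordinary random network already decodes it.

\paragraph{Lottery Tickets}
Following the experiments of \cite{fc}, it was proved in \cite{myss} that pruning a polynomially larger random network can approximate any bounded target network. The overhead was later made logarithmic \cite{pensia}. In these results the mask is chosen after the weights are seen. Our analysis resembles the selection and averaging argument of \cite[Section 3]{myss}, in a setting where no mask is available. Both our construction and that of \cite{myss} isolate one input coordinate with two oppositely signed units. The use of random high-threshold neurons as addresses goes back at least to Kanerva \cite{kanerva}.

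\paragraph{Large Steps and Designed Data}
A single large gradient step is a familiar tool for proving feature learning in two-layer networks \cite{dm,dls,ba}. Dataset distillation \cite{wang} and data ordering attacks \cite{shumailov} show empirically that control over the data gives considerable control over the trained model. In our setting this control is provably complete.

\subsection{Notations}
Let $\X=\{\pm1\}^d$ and $\sigma(u)=\max\{u,0\}$. We write $\norm{\cdot}$ for the Euclidean and operator norms. A \emph{circuit of size $s>d$} has nodes $1,\dots,s$. The first $d$ are the inputs, each later node is an arbitrary Boolean function of two earlier nodes, and node $s$ is the output. For $f:\X\to\{\pm1\}$ and $\rho\in(0,1]$, labels \emph{follow $(f,\rho)$} if the label of $x$ is $f(x)$, flipped independently with probability $(1-\rho)/2$. All polynomials have absolute degrees and coefficients.

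\section{Learning Circuits by Choosing the Training Distribution}

We consider a residual network with $L$ blocks of $m$ neurons and a stream of width $D\ge d$. The input $x$ is padded with zeros to length $D$, and
\[
h_0=x+e,\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1}+b_l),\qquad G(x)=\inner{v,h_L}.
\]
Here $W_l\in\R^{m\times D}$, $U_l\in\R^{D\times m}$, $b_l\in\R^m$ and $e,v\in\R^D$. Let $\Theta$ denote all these parameters. The network is trained as follows:
\begin{itemize}
\item The entries of $W_l$, $U_l$ and $v$ start as independent zero-mean Gaussians, with variances $V_W$, $V_U$ and $V_v$ that do not depend on $l$. The bias $e$ starts at zero, and every entry of every $b_l$ starts at a constant $-b_0<0$.
\item Step $i=1,2$ of SGD draws $B$ independent examples, and subtracts from $\Theta$ the average gradient of $\frac12(G(x)-y)^2$ times $\eta_i$. We write $\Theta_i$ and $G_i$ for the parameters and the network after $i$ steps.
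\end{itemize}
We call $L,D,m,V_W,V_U,V_v,b_0,B,\eta_1,\eta_2$ the \textbf{hyperparameters}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $d<s\le2^{cd}$ and $\delta\in(0,\frac12)$. There are hyperparameters that depend only on $d,s,\delta$, and that together with their inverses are at most $\poly(s,\log\frac1\delta)$, with this property.

For every circuit $f^*$ of size $s$, every $f:\X\to\{\pm1\}$ and every $\rho\in[\frac1s,1]$, there is a distribution $\mathcal D'$ on $\poly(s)$ points of $\X$ such that, when the inputs are drawn from $\mathcal D'$ and the labels follow $(f,\rho)$, with probability at least $1-\delta$,
\[
\sign\,G_2(z)=f^*(z)\qquad\text{for all }z\in\X.
\]
\end{theorem}

\begin{remark}
The hyperparameters are not the defaults of a software library. The initial biases are negative, the batches are polynomially large, and $\eta_2$ is much larger than $\eta_1$. These ten numbers are the only choices made in the learner, and none of them depends on the target.
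\end{remark}

The proof has two parts, stated in Section~\ref{sec:units}. The first shows that the two steps turn the network into a simple dynamical system, which has one unit for each training example. The second programs this system.

\subsection{Universality and the Role of the Labels}

\paragraph{Every Circuit is Learnable}
Take $f=f^*$. The trained classifier is then correct on the whole cube, so its expected excess error is at most $\delta$ under every test distribution. It uses $\poly(s,\log\frac1\delta)$ examples and arithmetic operations. If $\mathcal D'$ must not depend on the accuracy, one can fix $\delta=1/4$ and take a majority over independent runs. The result covers all circuits of polynomial size, and hence all polynomial-size networks of bounded precision. Beyond the range $s\le2^{cd}$, the entire truth table has size $\poly(s)$, and the problem becomes one of memorization (see, e.g., \cite{als}).

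\paragraph{Correct Labels Do Not Constrain the Outcome}
The functions $f$ and $f^*$ may be unrelated. Someone who controls only the frequencies of correctly labeled examples can therefore make this learner output any circuit of size $s$. The authors of \cite{pds} point out that their special network reads the target from the input distribution instead of fitting the labels. Theorem~\ref{thm:main} shows that requiring an ordinary architecture and random weights does not exclude this behavior.

\section{Training Examples as Neurons}\label{sec:units}

A \textbf{program} is a finite list of points $x_a\in\X$ with gains $\gamma_a\in[-1,1]$. Given parameters $\theta,\kappa>0$ and an input $z\in\X$, it drives a shared register $P$ and a private memory $M_a$ for each point. The initial values are $P_0=1$ and $M_{a,0}=0$. Writing $\Phi_{a,l}=P_l+\theta\inner{x_a,z}+M_{a,l}$, the update is
\begin{equation}\label{eq:system}
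M_{a,l+1}=M_{a,l}+|\gamma_a\Phi_{a,l}|,\qquad
P_{l+1}=P_l+\kappa\sum_a\gamma_a|\gamma_a\Phi_{a,l}|.
\end{equation}
The network will follow these equations only approximately, and only for certain programs.

\begin{definition}
A sequence $(P_l,(M_{a,l})_a)_{0\le l\le L}$ is \textbf{bounded up to time $l$} if $|P_j|,|M_{a,j}|\le2$ for all $a$ and all $j\le l$. It is a \textbf{$\xi$-run} on $z$ if $|P_0-1|\le\xi$, all $M_{a,0}$ are zero, and whenever it is bounded up to a time $l<L$, each equation in (\ref{eq:system}) holds at $l$ with error at most $\xi$.

A program is \textbf{$(f,N)$-admissible} if:
\begin{enumerate}
\item exactly $N$ of its points are positive, meaning $f(x_a)=1$, and at most $N$ are negative;
\item $\inner{x_a,x_b}\le d/2$ for all $a\ne b$;
\item $\sum_a\gamma_a=0$, and $\gamma_a<0$ at every negative point.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:network}
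Let $d,L,N\in\mathbb N$, $\theta\in(0,\frac1{d+1}]$, $\kappa_0,\xi\in(0,1]$ and $\delta\in(0,\frac12)$. There are hyperparameters with depth $L$, which together with their inverses are at most $\poly(d,L,N,\frac1\theta,\frac1{\kappa_0},\frac1\xi,\log\frac1\delta)$, with this property.

For every $f$, every $\rho\in[\theta,1]$ and every $(f,N)$-admissible program, there is a distribution on the points of the program such that training with labels that follow $(f,\rho)$ gives the following with probability at least $1-\delta$. For each $z\in\X$ there is a $\xi$-run on $z$, with parameters $\theta$ and $\kappa=\rho\kappa_0$, such that if this run is bounded up to time $L-1$ and $|P_L-1|\ge\frac12$, then $\sign\,G_2(z)=\sign(P_L-1)$.
\end{theorem}

We outline the argument here and prove it in Appendix~\ref{app:network}. The biases are negative and the points are far apart, so a neuron that is active on one training point is rarely active on another. Each example thus selects a nearly private group of neurons in every block.

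Almost all the probability lies on positive points, and the first step fits their common label through the bias $e$. It also fits each example slightly through its private neurons, by an amount proportional to its probability. Frequent examples are overshot and rare ones are undershot. Small changes in the probabilities therefore prescribe residuals of either sign.

The second step multiplies these residuals by a large factor. The neurons of example $a$ then compute $|\gamma_a\Phi_{a,l}|$ on average. They write it along $v$, which every group can read because the first step aligned $e$ with $v$. This is the register. They also write it along random directions that only the later neurons of the same example read. This is the memory.

\subsection{Computing Circuits with a Register and Private Memories}

The units in (\ref{eq:system}) communicate through a single number, and no unit can read the memory of another. This is still enough for general computation.

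\begin{theorem}\label{thm:program}
There is an absolute constant $c>0$ for which the following holds. For $d<s\le2^{cd}$ there are $L,N\in\mathbb N$ and $\theta,\kappa_0,\xi\in(0,\frac1s]$, depending only on $s$ and with $L,N,\frac1\theta,\frac1{\kappa_0},\frac1\xi\le\poly(s)$, with this property.

Let $f$ equal $1$ on at least half of $\X$, let $f^*$ be a circuit of size $s$, and let $\kappa\in[\kappa_0/s,\kappa_0]$. Then there is an $(f,N)$-admissible program such that every $\xi$-run on every $z\in\X$ is bounded up to time $L-1$ and satisfies $(P_L-1)f^*(z)\ge\frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:program}. After one update we have $M_a\approx|\gamma_a|$, so unit $a$ has a kink where the register equals $-|\gamma_a|$. Sums of such kinks implement any finite transition table. Afterwards each kink drifts slowly, in proportion to its total distance from the past values of the register. Measuring this drift reveals where the register has been. The program stores the value of a gate by visiting one of two adjacent locations, and later recovers it from the drift.

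\begin{proof}[Proof of Theorem~\ref{thm:main}]
Negating $v$ and all labels preserves the law of the initialization and negates the trained network. Replacing $(f,f^*)$ by $(-f,-f^*)$ if needed, we may assume that $f=1$ on at least half of $\X$. Take the parameters of Theorem~\ref{thm:program} and its program for $\kappa=\rho\kappa_0$, and apply Theorem~\ref{thm:network}.
\end{proof}

\section{Discussion/Future Work}

A random network contains the parts of any small computation, and we have shown that the training distribution can select and connect these parts. This is a statement about what is possible in polynomial time. Our polynomials have very high degree, and our distributions are built from the circuit itself, so they are not a practical recipe for choosing data.

Several questions remain. We use the skip connections, and we do not know whether the theorem holds for plain fully connected networks. We also use two very different step sizes and stop after the second step. It would be interesting to obtain the result with a constant step size, or with biases initialized at zero. Finally, one may ask which restrictions on the training distribution exclude encodings like ours while keeping the natural examples of \cite{pds}.

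\appendix

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}

Notation introduced in an appendix is local to it. Set
\[
R=\sqrt{\tfrac1\theta-1},\qquad A=\frac{250N^2}{\theta\kappa_0\xi},\qquad \Lambda=R^2+A^2,\qquad \iota=\frac{\theta^2}{8A\Lambda^2},\qquad \zeta=\frac{\iota}{8AN}.
\]
For $\omega\sim\mathcal N(0,I_d)$ and a threshold $t$, let $g_a=\inner{\omega,x_a}/\sqrt d$, $\chi_a=\mathbf 1\{g_a>t\}$ and $\varphi_a=\sigma(g_a-t)$. We first check that different examples select almost disjoint sets of neurons.

\begin{lemma}\label{lem:overlap}
There is $t\ge1$, depending only on $\zeta$ and with $e^{t^2}\le\poly(1/\zeta)$, such that $\E\chi_a,\E\varphi_a,\E\varphi_a^2\ge1/\poly(1/\zeta)$ and, for $a\neq b$,
\[
\E[\chi_a\chi_b]\le\zeta\,\E\chi_a,\qquad \E[\varphi_a\chi_b]\le\zeta\,\E\varphi_a,\qquad \E[\varphi_a\varphi_b]\le\zeta\,\E\varphi_a^2 .
\]
\end{lemma}
\begin{proof}
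The Gaussian $Y=g_a+g_b$ has variance at most $3$. If $\chi_a\chi_b=1$, then $Y>2t$ and $1,\varphi_a,\varphi_b\le Y$. So each left side is at most $\E[Y^2\mathbf 1\{Y>2t\}]\le Ct^2e^{-2t^2/3}$, for an absolute constant $C$. Each of $\E\chi_a,\E\varphi_a,\E\varphi_a^2$ is at least $t^{-2}\,\mathbb P[g_a>t+1/t]\ge t^{-3}e^{-t^2/2}/C$. The ratios are at most $C^2t^5e^{-t^2/6}$, so a large constant multiple of $\log(1/\zeta)$ serves as $t^2$.
\end{proof}

\paragraph{The hyperparameters.}
Define
\[
J_{ab}=L\Big(A^2\big(1+R^2+\inner{x_a,x_b}\big)\E[\chi_a\chi_b]+R^2d\,\E[\varphi_a\varphi_b]\Big).
\]
The numbers $J=J_{aa}$ and $\bar\varphi=\E\varphi_a$ do not depend on $x_a$. By Lemma~\ref{lem:overlap}, $|J_{ab}|\le\zeta J$ for $a\ne b$. For a large integer $T$, let
\begin{gather*}
D=T^{10},\qquad m=T^8,\qquad B=T^6,\qquad \nu=\frac{\sqrt{2\pi}\,T^2}{\kappa_0\Lambda^2AR\sqrt d\,\bar\varphi},\qquad b_0=tR\sqrt{d/D},\\
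V_W=\frac{R^2}D,\qquad V_U=\frac{A^2}D,\qquad V_v=\frac{\nu^2}D,\qquad
\eta_1=\frac1{\nu^2}\Big(1-\frac{J}{NT^2}\Big),\qquad \eta_2=\frac{T^2N^2}{J\iota}.
\end{gather*}
Let $\Upsilon=d+L+1/\zeta+\log(1/\delta)$. In this appendix, $O(X)$ denotes a quantity of norm at most $\Upsilon^CX$, and $o(X)$ one of norm at most $\Upsilon^CT^{-1/C}X$, for an absolute constant $C$. We take $T$ to be a sufficiently large constant power of $\lceil\Upsilon\rceil$. Note that $\nu=O(T^2)$ and $1/\nu=O(T^{-2})$.

\paragraph{The distribution.}
Let $w_a=\kappa_0\Lambda\gamma_a/\rho$, so that $|w_a|\le\Lambda/\theta$. Let $S$ be the sum of $|w_a|$ over the negative points. By admissibility, $S$ is also the sum of $w_a$ over the positive points. Put $p_-=S/(2\eta_2)=O(T^{-2})$, and give $x_a$ the probability
\begin{equation}\label{eq:prob}
p_a=\frac{|w_a|}{2\eta_2}\quad\text{if }f(x_a)=-1,\qquad\quad
p_a=\frac{1-p_--\iota(w_a-S/N)}{N}\quad\text{if }f(x_a)=1.
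\end{equation}
These numbers are positive and sum to one.

\paragraph{The random choices.}
Let $\hat v$ be the initial $v$ with its first $d$ coordinates set to zero, normalized to unit length. A neuron has a row in $W_l$ and a column in $U_l$. Divide their initial values by $\sqrt{V_W}$ and $\sqrt{V_U}$. Let $\omega$ and $\omega'$ be the first $d$ coordinates of the row and of the column, and let $\beta$ and $\alpha$ be their respective inner products with $\hat v$. Given $v$, the \emph{seeds} $(\omega,\omega',\alpha,\beta)$ of all neurons are independent standard Gaussians in $\R^{2d+2}$.

For a function $F$ of the seed, let $[F]\in\R^m$ list its values on the neurons of the block under discussion, divided by $\sqrt m$. Let $\mathcal F$ consist of the functions
\[
1,\quad g_a,\quad \varphi_a,\quad \alpha,\quad \alpha\chi_a,\quad \beta,\quad \inner{\omega',x_a},\quad \mathbf 1\{|g_a-t|\le T^{-1/2}\},
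\]
and of all functions $\sigma(\alpha\sum_bc_b\chi_b+c_0\beta)$ with coefficients in $[-1,1]$. For a batch, let $\hat p_a$ be the frequency of $x_a$, and let $\hat y_a$ be the sum of its labels divided by $B$. Let $h^a_l$ be the stream on input $x_a$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for the initialization and for both batches.
\begin{enumerate}
\item Let $Y$ have as its columns all rows of the $W_l/R$, all columns of the $U_l/A$, the vector $v/\nu$, and the first $d$ standard basis vectors. Then $Y^\top Y=I+O(1/T)$.
\item $\norm v^2=\nu^2(1+O(T^{-5}))$, the first $d$ coordinates of $v$ are $O(T^{-3})$, and $G_0(x_a)=O(T^{-3})\norm{h^a_L}$.
\item In every block, $\inner{[F],[F']}=\E[FF']+O(1/T)$ for all $F,F'\in\mathcal F$. Every neuron has $\alpha=O(\log T)$.
\item $\hat p_a=p_a+O(T^{-3})$ and $\hat y_a=\rho p_af(x_a)+O(T^{-3})$.
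\end{enumerate}
\end{lemma}
\begin{proof}
We use Gaussian tail bounds, Hoeffding's inequality, and two facts from \cite{vershynin}. First, for $n\le D$, the singular values of a $D\times n$ standard Gaussian matrix are within $\sqrt n+u$ of $\sqrt D$, except with probability $2e^{-u^2/2}$. Second, an average of $m$ i.i.d.\ variables of sub-exponential norm at most $V$ is within $u\le V$ of its mean, except with probability $2e^{-c'mu^2/V^2}$, where $c'>0$ is absolute.

For item 1, apply the first fact to the $n=2mL+1$ Gaussian columns, noting that $\sqrt{n/D}=O(1/T)$. Their first $d$ rows have Frobenius norm $O(1/T)$ by the second fact. Item 2 follows from the second fact and Gaussian tails, since $\sqrt{V_v}=O(T^{-3})$ and $v$ is independent of $h_L^a$.

For item 3, all products $FF'$ have sub-exponential norm $O(1)$. Apply the second fact with $u=1/T$, and take a union bound over a grid of coefficients of mesh $1/T$. The grid has at most $(3T)^{2N+1}$ points. Rounding the coefficients changes a function by at most $O(1/T)(|\alpha|+|\beta|)$. The bound on $\alpha$ is a union bound. Item 4 is Hoeffding's inequality.
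\end{proof}

The rest of the proof is deterministic on this event. By homogeneity, item 3 extends to coefficients of size $O(1)$.

Call $\Theta$ \emph{near} if $e=O(T^{-2})$ and each of $W_l,U_l,b_l,v$ is within $O(T^{-3})$ of its initial value. Item 1 continues to hold for near parameters. Since $\sqrt{m/D}=1/T$, they also satisfy
\begin{equation}\label{eq:seeds}
\begin{aligned}
W_lx_a&=\tfrac{R\sqrt d}{T}[g_a]+O(T^{-3}),&\qquad W_lv&=\tfrac{R\nu}T[\beta]+O(1),\\
U_l^\top x_a&=\tfrac AT[\inner{\omega',x_a}]+O(T^{-3}),& U_l^\top v&=\tfrac{A\nu}T[\alpha]+O(1).
\end{aligned}
\end{equation}
On input $x_a$, let $k^a_l=\sigma(W_lh^a_{l-1}+b_l)$, $r^a_l=\partial G/\partial h_l$ and $q^a_l=\partial G/\partial b_l$. Backpropagation gives
\begin{equation}\label{eq:backprop}
h^a_l=x_a+e+\sum_{j\le l}U_jk^a_j,\qquad r^a_l=v+\sum_{j>l}W_j^\top q^a_j,\qquad q^a_l=\mathbf 1\{k^a_l>0\}\odot U_l^\top r^a_l .
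\end{equation}
The gradients of $G(x_a)$ in $e$, $W_l$, $U_l$ and $v$ are $r^a_0$, $q^a_l(h^a_{l-1})^\top$, $r^a_l(k^a_l)^\top$ and $h^a_L$.

\begin{lemma}\label{lem:train}
Every $\Theta$ on the segment from $\Theta_0$ to $\Theta_1$ is near, and satisfies
\[
k^a_l=\tfrac{R\sqrt d}T[\varphi_a]+O(T^{-2}),\qquad q^a_l=\tfrac{A\nu}T[\alpha\chi_a]+o(T),\qquad h^a_l=x_a+O(1/T),\qquad r^a_l=v+O(T).
\]
\end{lemma}
\begin{proof}
Let $\Theta$ be near. As $W_lU_j=O(1/T)$, the pre-activation of block $l$ is
\[
\tfrac{R\sqrt d}T[g_a-t]+O(T^{-2})+O(1/T)\max_j\norm{k^a_j}.
\]
Taking norms and maximizing over $l$ gives $\max_j\norm{k^a_j}=O(1/T)$. The total error in the display is therefore $O(T^{-2})$, which proves the claims on $k^a_l$ and $h^a_l$.

In the units of $g_a-t$, this error has root mean square $O(1/T)$ over the neurons. It is thus at least $T^{-1/2}$ on only an $O(1/T)$ fraction of them. By item 3, an $O(T^{-1/2})$ fraction have $|g_a-t|\le T^{-1/2}$. So $\mathbf 1\{k^a_l>0\}$ differs from $\chi_a$ on an $O(T^{-1/2})$ fraction of the neurons, and the restriction of $[\alpha]$ to these has norm $o(1)$.

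Next, (\ref{eq:backprop}) gives $U_l^\top r^a_l=U_l^\top v+O(1/T)\max_j\norm{q^a_j}$. Hence $\max_j\norm{q^a_j}=O(T)$ and $U_l^\top r^a_l=\frac{A\nu}T[\alpha]+O(1)$. The claims on $q^a_l$ and $r^a_l$ follow.

These bounds apply to $\Theta_0$. They show that the gradient there is $O(T^2)$ in $e$ and $O(T)$ in the other parameters. Since $\eta_1=O(T^{-4})$, the whole segment is near.
\end{proof}

The second step has the form $\Theta_2=\Theta_1+\sum_a\mu_a\nabla G_1(x_a)$, where $\mu_a=\eta_2(\hat y_a-\hat p_aG_1(x_a))$ is computed from the second batch. We now show that the first step leaves the desired coefficients.

\begin{lemma}\label{lem:first}
For all $a$ we have $|\mu_a-\kappa_0\Lambda\gamma_a|\le1/A$. Moreover, $\inner{e,v}=\rho+o(1)$ at $\Theta_1$.
\end{lemma}
\begin{proof}
Take the gradient of $G(x_a)$ at any point of the segment, and that of $G(x_b)$ at $\Theta_0$. Their inner product is
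\[
\inner{r^a_0,r^b_0}+\sum_l\inner{q^a_l,q^b_l}\big(1+\inner{h^a_{l-1},h^b_{l-1}}\big)+\sum_l\inner{r^a_l,r^b_l}\inner{k^a_l,k^b_l}+\inner{h^a_L,h^b_L}.
\]
Expand $\inner{r^a_0,r^b_0}$ using (\ref{eq:backprop}). The product of the two copies of $v$ is $\nu^2+O(1)$. The mixed terms $\inner{W_jv,q_j}$ are $o(T^2)$, by (\ref{eq:seeds}) and $\E[\beta\alpha\chi_a]=0$. By item 1, the remaining terms sum to $R^2\sum_l\inner{q^a_l,q^b_l}+O(T)$. Lemma~\ref{lem:train} and item 3 also give
\[
\inner{q^a_l,q^b_l}=\tfrac{A^2\nu^2}{T^2}\E[\chi_a\chi_b]+o(T^2),\qquad
\inner{r^a_l,r^b_l}\inner{k^a_l,k^b_l}=\tfrac{R^2d\,\nu^2}{T^2}\E[\varphi_a\varphi_b]+o(T^2).
\]
So the inner product of the gradients is $\nu^2\big(1+J_{ab}/T^2+o(T^{-2})\big)$.

Along the segment, $G(x_a)$ is continuous and piecewise polynomial. Backpropagation gives its derivative outside a finite set, because a pre-activation that vanishes on an interval has derivative zero there. We have $\Theta_1-\Theta_0=\eta_1\sum_b(\hat y_b-\hat p_bG_0(x_b))\nabla G_0(x_b)$. Integrating, and using items 2 and 4, we obtain
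\[
G_1(x_a)=\rho\Big(1-\frac J{NT^2}\Big)\sum_bp_bf(x_b)\Big(1+\frac{J_{ab}}{T^2}\Big)+o(T^{-2}).
\]
Here $\sum_bp_bf(x_b)=1-2p_-$. By item 4, $\mu_a=\eta_2p_a(\rho f(x_a)-G_1(x_a))+o(1)$.

At a negative point the residual is $-2\rho+o(1)$, so (\ref{eq:prob}) gives $\mu_a=\rho w_a+o(1)$. At a positive point there is $E_a$ with $|E_a|\le\zeta J$ such that
\[
\frac{T^2}\rho\big(\rho-G_1(x_a)\big)=2T^2p_-+\frac JN-Jp_a+E_a+o(1)=\frac{J\iota}N\,w_a+E_a+o(1).
\]
The second equality uses (\ref{eq:prob}) and $2T^2p_-=J\iota S/N^2$. Hence
\[
\mu_a=\rho\,Np_a\Big(w_a+\frac{NE_a}{J\iota}\Big)+o(1).
\]
Since $|Np_a-1|\le2\iota\Lambda/\theta+o(1)$, we get $|\mu_a-\rho w_a|\le2\iota\Lambda^2/\theta^2+2\zeta N/\iota+o(1)\le1/A$.

Finally, $r^b_0=v+O(T)$ gives $e=(\rho+o(1))v/\nu^2+O(T^{-3})$ after the first step. This proves the last claim.
\end{proof}

We turn to test inputs. From now on, $e,v,W_l,U_l,b_l$ and all training quantities are evaluated at $\Theta_1$. Fix $z\in\X$, and let $\bar h_l$ and $\bar k_l$ be the stream and the activations of the network $\Theta_2$ on $z$. Define
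\[
I_{a,l}=\sum_{j\le l}\inner{k^a_j,\bar k_j},\qquad u_l=\sum_a\mu_a(1+I_{a,l}),\qquad
\Psi_{a,l}=1+\inner{h^a_l,\bar h_l}+R^2(1+I_{a,l}).
\]
The run promised by the theorem is
\[
P_l=1+\theta\rho\,u_l,\qquad M_{a,l}=\theta\Lambda I_{a,l}.
\]
The second step adds $\sum_a\mu_ar^a_0$ to $e$ and $\sum_a\mu_ar^a_j(k^a_j)^\top$ to $U_j$. With (\ref{eq:backprop}), this gives the exact identity
\begin{equation}\label{eq:stream}
\bar h_l=z+e+\sum_{j\le l}U_j\bar k_j+u_lv+\sum_{i=1}^LW_i^\top Q_{i,l},\qquad
Q_{i,l}=\sum_a\mu_a\big(1+I_{a,\min\{l,i-1\}}\big)q^a_i .
\end{equation}

\begin{lemma}\label{lem:test}
If this run is bounded up to time $l<L$, then, uniformly in $z$ and $l$,
\[
\theta\Psi_{a,l}=\Phi_{a,l}+o(1),\qquad
\bar k_{l+1}=\tfrac{A\nu}T[F_l]+o(T),\quad\text{where }F_l=\sigma\Big(\alpha\sum_b\mu_b\Psi_{b,l}\chi_b+\tfrac RAu_l\beta\Big).
\]
\end{lemma}
\begin{proof}
We use induction on $l$. By boundedness and the induction hypothesis, $u_l=O(1)$, $Q_{i,l}=O(T)$, and $\bar k_j=O(T)$ for $j\le l$. Pair $h^a_l=x_a+e+\sum_{j\le l}U_jk^a_j$ with the terms of (\ref{eq:stream}). Items 1--3, equation (\ref{eq:seeds}) and Lemmas~\ref{lem:train} and~\ref{lem:first} give
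\begin{align*}
\inner{h^a_l,z+e}&=\inner{x_a,z}+O(1/T),\\
\inner{h^a_l,U_j\bar k_j}&=A^2\inner{k^a_j,\bar k_j}+\inner{U_j^\top x_a,\bar k_j}+O(1/T)=A^2\inner{k^a_j,\bar k_j}+o(1),\\
\inner{h^a_l,v}&=\inner{e,v}+\textstyle\sum_{j\le l}\inner{k^a_j,U_j^\top v}+O(T^{-3})=\rho+o(1),\\
\inner{h^a_l,W_i^\top Q_{i,l}}&=\inner{W_ix_a,Q_{i,l}}+O(1/T)=o(1).
\end{align*}
The last three lines use, in order, $\E[\inner{\omega',x_a}F_{j-1}]=0$, $\E[\varphi_a\alpha]=0$ and $\E[g_a\alpha\chi_b]=0$. Summing,
\[
\Psi_{a,l}=1+R^2+\inner{x_a,z}+\rho u_l+\Lambda I_{a,l}+o(1).
\]
This is the first claim, since $\theta(1+R^2)=1$.

Item 1 and (\ref{eq:stream}) give $W_{l+1}\bar h_l+b_{l+1}=u_lW_{l+1}v+R^2Q_{l+1,l}+O(1)$. The updates of $W_{l+1}$ and $b_{l+1}$ add $\sum_b\mu_b(1+\inner{h^b_l,\bar h_l})q^b_{l+1}$. So the pre-activation of block $l+1$ is
\[
\sum_b\mu_b\Psi_{b,l}\,q^b_{l+1}+u_lW_{l+1}v+O(1).
\]
The second claim follows from Lemma~\ref{lem:train} and (\ref{eq:seeds}), as $\sigma$ is $1$-Lipschitz.

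The hidden constants do not grow during the induction. The error in the second claim was bounded using only the crude facts $|\theta\Psi_{b,j}-\Phi_{b,j}|\le1$ and $\norm{\bar k_j-\frac{A\nu}T[F_{j-1}]}\le T$ for $j\le l$. It therefore has a single $o(T)$ bound for all $l$. That bound in turn gives a single $o(1)$ bound in the first claim. For our choice of $T$, these two bounds imply the crude facts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $\hat\gamma_a=\mu_a/(\kappa_0\Lambda)$. By Lemma~\ref{lem:first}, $|\hat\gamma_a-\gamma_a|\le1/(\kappa_0A)$, and so $|\hat\gamma_a|\le2$. Since $\sum_a\gamma_a=0$, we have $|P_0-1|\le|\sum_a\mu_a|\le2N/A\le\xi$.

Suppose that the run is bounded up to time $l<L$, so that $|\Phi_{b,l}|\le5$. By Lemmas~\ref{lem:train} and~\ref{lem:test}, item 3 and the choice of $\nu$,
\[
M_{a,l+1}-M_{a,l}=\theta\Lambda\inner{k^a_{l+1},\bar k_{l+1}}
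=\frac{\sqrt{2\pi}}{\bar\varphi}\,\E\Big[\varphi_a\,\sigma\Big(\alpha\sum_b\hat\gamma_b\Phi_{b,l}\chi_b+\frac{R(P_l-1)}{\rho\kappa_0\Lambda A}\,\beta\Big)\Big]+o(1).
\]
If only the term $b=a$ is kept inside $\sigma$, the main term equals $|\hat\gamma_a\Phi_{a,l}|$. By Lemma~\ref{lem:overlap} and $\sqrt{2\pi}\,\E|\alpha|=2$, the terms $b\ne a$ change it by at most $40N\zeta$. The term with $\beta$ changes it by at most $6/(\theta\kappa_0A)$. So the first equation of (\ref{eq:system}) holds with error at most $52N/(\theta\kappa_0A)\le\xi$.

By definition, $P_{l+1}-P_l=\rho\kappa_0\sum_a\hat\gamma_a(M_{a,l+1}-M_{a,l})$. Hence the second equation holds with error at most $218N^2/(\theta\kappa_0A)\le\xi$, and the sequence is a $\xi$-run.

If it is bounded up to time $L-1$, then all $\bar k_j$ are $O(T)$. So $u_L=O(1)$, and (\ref{eq:stream}) gives $\bar h_L=u_Lv+O(T)$. The second step changes $v$ by $\sum_a\mu_ah^a_L=O(1)$. Therefore
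\[
\frac{G_2(z)}{\nu^2}=u_L+o(1)=\frac{P_L-1}{\theta\rho}+o(1),
\]
which has the sign of $P_L-1$ whenever $|P_L-1|\ge\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:program}}\label{app:program}

Let $L=7s+3$. For each $k\le d$, choose a sign $b_k$ such that the set $\{x:f(x)=1,\ x_k=-b_k\}$ contains at least a quarter of $\X$.

We first evaluate the circuit with a finite automaton that walks on a line. At time $l\ge1$ it has a position $p_l\in\{0,\dots,2s+1\}$, a control value $q_l$ and an observation $o_l$. It starts with $p_1=q_1=0$ and $o_1=d+\sum_kb_kz_k$. A fixed table maps $(p_l,q_l,o_l)$ to $(p_{l+1},q_{l+1})$. The next observation is
\begin{equation}\label{eq:obs}
o_{l+1}=d+\sum_{k\le d}b_kz_k\,\sign\big(2k-\tfrac12-p_l\big)+2\sum_{r<l}|p_l-p_r| .
\end{equation}
Sums over $r$ start at $r=1$. Up to time $L$, the observations are integers in $[0,H)$, where $H=2L(2s+1)+2s$.

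\begin{lemma}\label{lem:walk}
There is a table with control values in $\{0,\dots,2LH-1\}$ such that, for every $z$, we have $p_l\le2s$ for $l<L-1$, and $p_{L-1}=2s+1$ if and only if $f^*(z)=1$.
\end{lemma}
\begin{proof}
The control holds the time, the previous observation and one bit. To \emph{write} the value of gate $j$, the automaton visits position $2j$ if the value is $1$, and position $2j-1$ otherwise. To \emph{read} node $j$, it visits $2j-1,\,2j,\,0$ at three consecutive times $l,l+1,l+2$. By (\ref{eq:obs}),
\[
o_{l+2}-o_{l+1}=2l-4\,\#\{r<l:p_r\ge2j\}-\begin{cases}2b_jz_j&\text{if }j\le d,\\0&\text{if }j>d.\end{cases}
\]
Assign the times $7i-5,\dots,7i+1$ to node $i$. For an input node, the automaton waits at position $0$. For a gate, it reads the two predecessors, keeping the first in its bit, and then writes the result.

This schedule does not depend on $z$. Whether $p_r\ge2j$ is thus known in advance for every $r$, except for the time at which gate $j$ is written. So the displayed difference determines the value of node $j$, and it is available to the table at time $l+2$. At time $7s+2=L-1$, the automaton is sent to $2s+1$ if it was just at $2s$, and to $0$ otherwise.
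\end{proof}

Complete the table arbitrarily on unreachable states. Let $Z=2LH^2$ and $K=(2s+2)Z$, and encode the state as
\[
n_l=Zp_l+Hq_l+o_l\in\{0,\dots,K-1\}.
\]
For $0\le j<K$, let $S_j(n)=1$ if $n\le j$, and $S_j(n)=-1$ otherwise. Then $S_{K-1}\equiv1$, and $S_{iZ-1}(n_l)=1$ exactly when $p_l<i$. It follows that
\[
2|p_l-p_r|=\sum_{i=1}^{2s+1}\big(1-S_{iZ-1}(n_l)S_{iZ-1}(n_r)\big).
\]
Hence there are a function $\psi$ with values in $[0,K]$ and numbers $|w'_j|\le2s+1$ such that
\begin{equation}\label{eq:walk}
n_{l+1}=\psi(n_l)+\sum_{k\le d}b_kz_kS_{2kZ-1}(n_l)+\sum_jw'_jS_j(n_l)\sum_{r<l}S_j(n_r).
\end{equation}
Put $\tau_j=4j+2$. Every function $g$ on $\{0,\dots,K-1\}$ equals $\sum_jw_jS_j$, where $w_j=(g(j)-g(j+1))/2$ for $j<K-1$ and $w_{K-1}=(g(0)+g(K-1))/2$. Let $w_j$ be these coefficients for $g=\tau_{K-1}-4\psi$.

We now build a program whose register follows (\ref{eq:walk}). In this appendix, $O(\cdot)$ hides a fixed polynomial in $s$. Let $\epsilon=s^{-C}$, where the integer constant $C$ is large compared with the degrees and coefficients of these polynomials. Set
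\[
\lambda=\epsilon^2,\qquad\theta=\epsilon^3,\qquad\xi=\epsilon^5,\qquad\kappa_0=\epsilon^8,\qquad N=\epsilon^{-30}.
\]
Let $Q_0$ be uniform on $\{f=1\}$, let $Q_k$ be uniform on $\{f=1,\ x_k=-b_k\}$, and let $Q'_k$ be $Q_k$ with coordinate $k$ flipped. Write $m_Q$ for the mean of $Q$. Then $\inner{m_{Q_k}-m_{Q'_k},z}=-2b_kz_k$.

A \emph{population} $(\tau,c,Q)$ consists of $\lfloor|c|/(\kappa\lambda^2\tau^2)\rfloor$ independent samples from $Q$, each with gain $\gamma_a=\sign(c)\lambda\tau$. Writing $c_a=\kappa\gamma_a|\gamma_a|$, the register update becomes $P_{l+1}=P_l+\sum_ac_a|\Phi_{a,l}|$. We use four kinds of gadgets:
\begin{itemize}
\item $\mathrm{Reset}$ is the population $(\tau_{K-1},\,-1-4d\lambda,\,Q_0)$.
\item $\mathrm{Step}(j,w)$ consists of $(\tau_j+1,\frac w2,Q_0)$ and $(\tau_j-1,-\frac w2,Q_0)$.
\item $\mathrm{Recall}(j,w)$ consists of $(\tau_j+1,\frac w{2\lambda},Q_0)$, $(\tau_j,-\frac w\lambda,Q_0)$ and $(\tau_j-1,\frac w{2\lambda},Q_0)$.
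\item $\mathrm{Input}(k)$ consists of $(\tau_{2kZ-1},\frac2\epsilon,Q_k)$ and $(\tau_{2kZ-1},-\frac2\epsilon,Q'_k)$.
\end{itemize}
The program contains $\mathrm{Reset}$ and all the gadgets $\mathrm{Step}(j,w_j)$, $\mathrm{Recall}(j,-4w'_j)$ and $\mathrm{Input}(k)$. It also contains three \emph{output gadgets},
\[
\mathrm{Step}(K-1,\,1/\lambda),\qquad \mathrm{Step}(K-Z-1,\,-1/\lambda),\qquad \mathrm{Recall}(K-1,\,-8Z).
\]
There are $O(1)$ populations, each with $|c|=O(1/\lambda)$. So they contain at most $\epsilon^{-15}$ points in total, all with $|\gamma_a|\le1$. Finally, we add \emph{filler} samples from $Q_0$ until there are exactly $N$ positive points. The fillers get the common gain that makes $\sum_a\gamma_a=0$. They satisfy $|\gamma_a|\le2\epsilon^{15}$, and their $|c_a|$ sum to at most $4\epsilon^8$.

\begin{lemma}\label{lem:sample}
If the constant in Theorem~\ref{thm:program} is small enough, then with positive probability the program is $(f,N)$-admissible and every population $(\tau,c,Q)$ satisfies
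\[
\Big|\sum_ac_a-c\Big|\le\epsilon^3,\qquad\Big\|\sum_ac_ax_a-c\,m_Q\Big\|_1\le\epsilon^3,
\]
where the sums run over its points.
\end{lemma}
\begin{proof}
The rounding error is at most $\kappa\lambda^2\tau^2$. Each coordinate of $\sum_ac_ax_a$ has variance at most $|c|\kappa\lambda^2\tau^2=O(\epsilon^8)$. By Markov's inequality and a union bound, the displayed bounds fail with probability $O(\epsilon)\le\frac14$.

Draw $N$ candidate fillers in advance. There are then at most $2N$ independent samples, each with density at most $4$ relative to the uniform distribution. By Hoeffding's inequality, some pair has inner product above $d/2$ with probability at most $8N^2e^{-d/8}$. Since $N=s^{30C}$, this is at most $\frac12$ when $(\log s)/d$ is below a small absolute constant. Negative points can only come from the $Q'_k$, and these have negative gains.
\end{proof}

Fix such a program, an input $z$ and a $\xi$-run on $z$. Write $y_l=-P_l/\lambda$. The next lemma computes one update of the register.

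\begin{lemma}\label{lem:update}
Let $1\le l<L$, and suppose that $|y_r-4n_r|\le\frac14$ for $1\le r\le l$. Then the run is bounded up to time $l$. Up to an error $O(\epsilon)$, the difference $y_l-y_{l+1}$ is the sum of the following contributions of the gadgets:
\begin{align*}
\mathrm{Reset}&:\quad y_l-\tau_{K-1},&
\mathrm{Step}(j,w)&:\quad wS_j(n_l)\Big(1+\lambda\sum_{r<l}S_j(n_r)(2\tau_j-y_r)\Big),\\
\mathrm{Input}(k)&:\quad-4b_kz_kS_{2kZ-1}(n_l),&
\mathrm{Recall}(j,w)&:\quad wS_j(n_l)\sum_{r<l}S_j(n_r).
\end{align*}
\end{lemma}
\begin{proof}
While the run is bounded, a filler's memory changes by at most $10\epsilon^{15}+\xi$ in each update, and the fillers together change $y_l$ by $O(\epsilon^6)$. We may therefore ignore them.

Consider a point in a population with $\tau\in\{\tau_j-1,\tau_j,\tau_j+1\}$. The first update gives $M_{a,1}/\lambda=\tau+O(\epsilon^3)$. So if $1\le i\le l$ and the run is bounded up to time $i-1$, then
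\begin{equation}\label{eq:phi}
\frac{\Phi_{a,i}}\lambda=\tau-y_i+\epsilon\inner{x_a,z}+\lambda\tau\sum_{r<i}\frac{|\Phi_{a,r}|}\lambda+O(\epsilon^3).
\end{equation}
Suppose that $|\Phi_{a,r}|\le5K\lambda$ for $1\le r<i$. Then (\ref{eq:phi}) gives $\Phi_{a,i}/\lambda=\tau-y_i+O(\epsilon)$. This implies $|\Phi_{a,i}|\le5K\lambda$ and boundedness up to time $i$. By induction, these statements hold for all $i\le l$, with the same hidden polynomial.

Since $|\tau-4n_i|\ge1$, both $\Phi_{a,i}$ and $\tau-y_i$ have sign $S_j(n_i)$. Substitute $|\Phi_{a,r}|/\lambda=S_j(n_r)(\tau-y_r)+O(\epsilon)$ into (\ref{eq:phi}), which keeps its error at $O(\epsilon^3)$. By Lemma~\ref{lem:sample} and $|c|=O(\epsilon^{-2})$, the population contributes
\[
\sum_a\frac{c_a|\Phi_{a,l}|}\lambda=cS_j(n_l)\Big(\tau-y_l+\epsilon\inner{m_Q,z}+\lambda\sum_{r<l}S_j(n_r)\,\tau(\tau-y_r)\Big)+O(\epsilon).
\]
This gives the formula for Reset. In Input, everything cancels except the terms with the means. Step takes a central first difference in $\tau$, and Recall takes a second difference. For $\tau(\tau-y_r)$, these differences equal $2\tau_j-y_r$ and $2$.
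\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
At time $0$, all $\Phi_{a,0}=P_0+\lambda\epsilon\inner{x_a,z}$ are positive. In each gadget other than Reset, the weights $c$ sum to zero. By Lemma~\ref{lem:sample},
\[
P_1=-4d\lambda-4\lambda\sum_kb_kz_k+O(\epsilon^3),
\]
so $y_1=4n_1+O(\epsilon)$.

Assume that $l<L$ and $|y_r-4n_r|\le\frac14$ for $1\le r\le l$. By Lemma~\ref{lem:update}, equation (\ref{eq:walk}) and the choice of $w_j$,
\[
y_{l+1}=4n_{l+1}-\Delta_l+O(\epsilon),
\]
where $\Delta_l$ is the contribution of the three output gadgets. If $p_l\le2s$, then Lemma~\ref{lem:walk} gives $S_{K-Z-1}(n_r)=1$ for all $r\le l$. In this case
\[
\Delta_l=2(\tau_{K-1}-\tau_{K-Z-1})(l-1)-8Z(l-1)=0,
\]
so $|y_{l+1}-4n_{l+1}|\le\frac14$. The induction thus reaches $l=L-1$, and the run is bounded up to that time.

If $f^*(z)=-1$, then also $\Delta_{L-1}=0$, and $P_L=-\lambda y_L=O(\lambda)$. If $f^*(z)=1$, then $p_{L-1}=2s+1$ and $S_{K-Z-1}(n_{L-1})=-1$. This gives $\Delta_{L-1}=2/\lambda+O(1)$ and $P_L=2+O(\lambda)$. In both cases $(P_L-1)f^*(z)\ge\frac12$.
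\end{proof}

\end{document}
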